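\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\UU}{\mathcal U}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Time consistency of zero-sum Stackelberg differential games with a convex follower and Markovian regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the open-loop value of a zero-sum Stackelberg differential game obeys dynamic programming. The action sets are compact and the follower's cost is convex, but no concavity is imposed on the leader. In any countably generated filtration, the dynamic programming principle holds at a stopping time for all such games if and only if that time almost surely avoids the intervals on which no information arrives. For the filtration of a Markov chain, these are the switching times. For linear systems with convex costs driven by the chain alone, the Stackelberg value is the Legendre transform of the unique viscosity solution to a system of coupled Hamilton--Jacobi equations. It lies within $C\Lambda^{-1/2}$ of the solution to the Isaacs system, where $\Lambda$ is the smallest exit rate of the chain. The bound improves to $C\Lambda^{-1}$ when the leader's control ranges over a convex set, enters the drift as an additive linear term, and has a uniformly concave running gain. Scalar examples show that both exponents are optimal.
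\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 91A15, 91A65, 49L25, 93E20.

\noindent\textbf{Keywords:} Zero-sum Stackelberg differential games, Time consistency, Regime switching, Backward stochastic differential equation, Hamilton--Jacobi systems

\section{Introduction}

In an open-loop Stackelberg game the leader commits to a control process, and the follower answers it knowing the whole plan. Stochastic linear-quadratic (SLQ, for short) games of this kind go back to Bagchi and Ba\c{s}ar \cite{BB}. Yong \cite{Yong} treated random coefficients and controlled diffusions, and Bensoussan, Chen and Sethi \cite{BCS} derived a maximum principle for nonlinear models. It has been known since Simaan and Cruz \cite{SC} that Stackelberg solutions need not satisfy the principle of optimality: a leader who may revise the plan will usually do so.

For zero-sum SLQ games, Sun \cite{Sun} solved the game Riccati equation under a uniform convexity-concavity condition. Sun, Wang and Wen \cite{SWW} reduced the leader's problem to the control of a backward stochastic differential equation (BSDE, for short), and showed that the Stackelberg equilibrium is a saddle point under that condition. Wu, Li, Xiong and Zhang \cite{WLXZ} carried the reduction over to regime-switching systems; see also Wu, Li and Zhang \cite{WLZ}. They found that the forward form of the leader's problem has controlled jumps, which produces an unusual coupling term $\sum_k\lambda_{ik}\mathcal P_i\mathcal P_k^{-1}\mathcal P_i$ in its Riccati equations. Their solution assumes that the criterion is concave in the leader's control.

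Concavity is a strong requirement, because a state cost that is convex for the follower is also convex for the leader. Without it, Isaacs equations describe games of strategy against control; see Fleming and Souganidis \cite{FS} and Buckdahn, Hu and Li \cite{BHL}. They do not in general describe games of control against control, as explained by Possama\"i, Touzi and Zhang \cite{PTZ}. Cardaliaguet and Souqui\`ere \cite{CS} studied a deterministic game with a blind player through an equation on a space of measures. Li, Zhang and Zhu \cite{LZZ} approached open-loop games with Brownian noise through backward stochastic partial differential equations. For deterministic linear-convex games, Krasovskii's stochastic program maximin \cite{KK} recovers the feedback value from open-loop problems by supplying artificial noise on finer and finer time grids. For games driven by a Markov chain, Haurie \cite{Haurie} studied piecewise open-loop play, in which the players observe the state and replan at every switch.

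This paper asks at which times the noise already present in a model makes the leader's commitment harmless, and what commitment costs at the other times. It differs from the works above in three respects.
\begin{itemize}
\item Firstly, in contrast with \cite{SWW,WLXZ}, the game need not be quadratic or concave in the leader's control. Time consistency then depends on the filtration, and we obtain a necessary and sufficient condition for it.
\item Secondly, in contrast with \cite{KK}, the noise is given and may arrive only finitely often. For a Markov chain, the open-loop value turns out to equal the piecewise open-loop value, although the leader never observes the state. Both can be strictly below the feedback value.
\item Finally, the coupling term of \cite{WLXZ} is the quadratic case of a Legendre transform. Its nonlinear form yields a well-posed system for the open-loop value, even where the Isaacs system gives a different answer.
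\end{itemize}
The main results are the following. Throughout, the action sets are compact and the data satisfy standard Lipschitz conditions.
\begin{itemize}
\item In a countably generated filtration, the dynamic programming principle (DPP, for short) holds at a stopping time for all games with a convex follower if and only if it is a \emph{news time} in the sense of Definition \ref{def-news} (Theorem \ref{thm-dpp}). Here the coefficients may be random and both players may control the diffusion.
\item For linear systems with convex costs driven by a Markov chain alone, the value is the Legendre transform of the unique solution to the coupled system \eqref{HJ} (Theorem \ref{thm-HJ}).
\item For these systems, the gap to the feedback value is $O(\Lambda^{-1/2})$, where $\Lambda$ is the smallest exit rate. It is $O(\Lambda^{-1})$ under the pointwise concavity condition (H5). The constants do not depend on the dimension or on the number of regimes (Theorem \ref{thm-gap}). The first order is attained by a family of games with uniformly bounded data, and the second by a single game.
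\end{itemize}
The proofs use several classical ideas. Lemma \ref{lem-pure} is a dynamic form of approximate purification \cite{AKRRW}. The follower's problem is dualized as in Bismut \cite{Bismut}, and the forward formulation follows Lim and Zhou \cite{LZ} and \cite{WLXZ}. Example \ref{ex-half} reduces to an optimization over martingales of the kind studied by Cardaliaguet and Rainer \cite{CR}. We do not treat unbounded controls, and we do not claim that the leader's supremum is attained.

Section \ref{sec-pre} formulates the games, and Section \ref{sec-F} studies the follower. Section \ref{sec-L} proves the criterion for time consistency and characterizes the leader's value. Section \ref{sec-gap} estimates the gap, and Section \ref{sec-ex} contains the examples.

\section{Preliminaries and model formulation}\label{sec-pre}

Let $(\Omega,\F,\PP)$ be a complete probability space, with $\F$ countably generated up to null sets. Let $\mathbb F=\{\F_s\}_{0\le s\le T}$ satisfy the usual conditions and carry a $d$-dimensional Brownian motion $W$. We allow $d=0$, in which case there is no diffusion term. The action set $\mathbb A_1$ is a compact convex subset of a Euclidean space, and $\mathbb A_2$ is a compact metric space. Let $\UU_k$ be the set of progressively measurable $\mathbb A_k$-valued processes. Consider the state equation and criterion
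\begin{gather*}
dX(s)=b(s,X(s),u_1(s),u_2(s))\,ds+\sigma(s,X(s),u_1(s),u_2(s))\,dW(s),\qquad X(0)=x\in\R^n,\\
J(u_1,u_2)=\E\Big[\int_0^Tf(s,X(s),u_1(s),u_2(s))\,ds+g(X(T))\Big].
\end{gather*}
Player 2 leads and maximizes $J$, while Player 1 follows and minimizes it. We call this \textbf{Problem (ZS)} and impose the following assumptions.

\medskip
\textbf{(H1)} The maps $b,\sigma,f$ are progressively measurable in $(s,\omega)$ and continuous in $(x,u_1,u_2)$, and $g(x)$ is $\F_T$-measurable. All four are uniformly bounded at $x=0$, and $b,\sigma$ are uniformly Lipschitz in $x$.

\textbf{(H2)} For $\varphi=f,g$ we have $|\varphi(x)-\varphi(x')|\le C(1+|x|+|x'|)|x-x'|$, uniformly in the other variables.

\textbf{(H3)} For every $u_2\in\UU_2$, the map $u_1\mapsto J(u_1,u_2)$ is convex.
\medskip

For a stopping time $\tau$ and $\xi\in L^4(\F_\tau;\R^n)$, let $J(\tau,\xi;u_1,u_2)$ be the $\F_\tau$-conditional expected cost on $[\tau,T]$ when $X(\tau)=\xi$. Set
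\[
V_F(\tau,\xi;u_2)=\operatorname*{ess\,inf}_{u_1\in\UU_1}J(\tau,\xi;u_1,u_2),\qquad
V_L(\tau,\xi)=\operatorname*{ess\,sup}_{u_2\in\UU_2}V_F(\tau,\xi;u_2).
\]

\begin{definition}
The \emph{Stackelberg value} and the \emph{value with revision at $\tau$} are
\[
V_0=\sup_{u_2}\inf_{u_1}J(u_1,u_2),\qquad
V_0^\tau=\sup_{u_2}\inf_{u_1}\E\Big[\int_0^\tau f\,ds+V_L(\tau,X(\tau))\Big].
\]
The \emph{DPP holds at $\tau$} if $V_0=V_0^\tau$.
\end{definition}

Thus $V_0^\tau$ is the gain of a leader who may observe the state at $\tau$ and announce a new plan.

\begin{definition}\label{def-news}
Let $0\le s<t\le T$. An event $E\in\F_t$ is \emph{quiet on $[s,t]$} if $\PP(E)>0$ and every $\F_t$-measurable random variable agrees a.s.\ on $E$ with an $\F_s$-measurable one. A stopping time $\tau$ with values in $(0,T]$ is a \emph{news time} if, for all $s<t$, the event $\{s<\tau<t\}$ contains no event that is quiet on $[s,t]$.
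\end{definition}

\begin{proposition}\label{prop-news}
Let $\tau$ be a stopping time with values in $(0,T]$.
\begin{enumerate}
\item If $d\ge1$, then $\tau$ is a news time.
\item If $\mathbb F$ is generated by a finite-state Markov chain, then $\tau$ is a news time if and only if it is a.s.\ a switching time on $\{\tau<T\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The conditional law of $W(t)$ given $\F_s$ has no atoms, so there are no quiet events when $d\ge1$. For a chain, the first switching time after $s$ has no conditional atoms in $(s,t)$. Hence no switch occurs in $(s,t)$ on a quiet event, which proves sufficiency. Conversely, suppose that with positive probability $\tau<T$ and $\tau$ is not a switching time. Then for some rationals $s<t$ the event $\{s<\tau<t,\text{ no switch in }[s,t]\}$ has positive probability, and it is quiet.
\end{proof}

We next describe the regime-switching model. Let $\alpha$ be a Markov chain on $\mathcal S=\{1,\dots,D\}$ with constant generator $(\lambda_{ik})$. Put $\lambda_i=-\lambda_{ii}$ and $\Lambda=\min_i\lambda_i$, and let $\widetilde N_k$ be the compensated number of jumps into $k$. Starting from $X(t)=x$ and $\alpha(t)=i$, consider
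\begin{equation}\label{M-state}
\begin{aligned}
dX(s)&=\big[A(s,\alpha(s),u_2(s))X(s)+\beta(s,\alpha(s),u_1(s),u_2(s))\big]ds,\\
J(t,x,i;u_1,u_2)&=\E\Big[\int_t^Tf(s,X(s),\alpha(s),u_1(s),u_2(s))\,ds+g(X(T),\alpha(T))\Big].
\end{aligned}
\end{equation}

\textbf{(H4)} The maps $A,\beta,f,g$ are deterministic and continuous, $|A|,|\beta|\le L$, and $f,g$ are $L$-Lipschitz in $x$. Moreover, $\beta$ is affine in $u_1$, $f$ is convex in $(x,u_1)$, and $g$ is convex in $x$.
\medskip

Here $|A|$ is the operator norm. Assumption (H4) implies (H1)--(H3). \textbf{Problem (M-ZS)} is the game \eqref{M-state} in the augmented filtration $\mathbb F^\alpha$ of the chain on $[t,T]$, and $V(t,x,i)$ is its Stackelberg value. We write $U(t,x,i)$ for the Stackelberg value of the same game in the filtration $\mathbb G$ generated by $\alpha$ and an independent scalar Brownian motion $W$ started at $t$. This Brownian motion does not enter \eqref{M-state}. Proposition \ref{prop-rec} will show that $U$ solves the Isaacs system.

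Two known results will be used. The first is Jacod's representation theorem \cite{Jacod}. In the augmented natural filtration of a nonexplosive marked point process with a Polish mark space, every martingale is a constant plus the integral of a predictable function against the compensated jump measure. The second is the cone of dependence property; see \cite[Section V]{CL} and \cite[Section III.3]{BC}.

\begin{lemma}\label{lem-cone}
Let $F(t,y,z)$ be continuous and $c$-Lipschitz in $z$ on the cone $\{t_0\le t\le t_1,\ |y|\le a+c(t-t_0)\}$, and let $e$ be continuous. Suppose that Lipschitz functions $w,w'$ agree at $t_1$ and satisfy $|\partial_tw+F(t,y,\nabla w)|\le e(t)$ and $\partial_tw'+F(t,y,\nabla w')=0$ inside the cone in the viscosity sense. Then $|w-w'|(t,y)\le\int_t^{t_1}e(s)\,ds$ on the cone.
\end{lemma}

\section{The follower's problem}\label{sec-F}

For a stopping time $\tau$, a control $v\in\UU_2$ and a control $u\in\UU_1$, define
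\[
F^\tau_v(u)=\inf\{J(u',v):u'\in\UU_1,\ u'=u\text{ on }[0,\tau]\}.
\]

\begin{lemma}\label{lem-basic}
Let (H1)--(H2) hold.
\begin{enumerate}
\item Uniformly in the controls, $\E\sup_s|X(s)|^4\le C$ and $\E\sup_{|s-s'|\le\delta}|X(s)-X(s')|^4\le C\delta$. If $v,v'\in\UU_2$ differ only on a stochastic interval of length at most $\delta$, then $|J(u,v)-J(u,v')|\le C\sqrt\delta$.
\item We have $|V_F(\tau,0;v)|\le C$ and $|V_F(\tau,\xi;v)-V_F(\tau,\xi';v)|\le C(1+|\xi|+|\xi'|)|\xi-\xi'|$.
\item With $X$ the state under $(u,v)$,
\begin{align}
F_v^\tau(u)&=\E\Big[\int_0^\tau f\,ds+V_F(\tau,X(\tau);v)\Big],\label{F1}\\
\sup_{v'=v\text{ on }[0,\tau]}F^\tau_{v'}(u)&=\E\Big[\int_0^\tau f\,ds+V_L(\tau,X(\tau))\Big].\label{F2}
\end{align}
In particular, $V_0\le V_0^\tau$.
\item If (H3) also holds, then $F_v^\tau$ is convex and weakly lower semicontinuous on the weakly compact set $\UU_1\subset L^2$.
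\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from the Burkholder--Davis--Gundy and Gronwall inequalities. Their conditional forms give the bounds of part 2 for $J(\tau,\xi;u,v)$, uniformly in $u$, and hence for $V_F$.

Controls can be pasted after $\tau$ along a finite $\F_\tau$-measurable partition, and $J(\tau,\xi;\cdot,\cdot)$ and $V_F$ are pasted accordingly. So the family defining $V_F$ is directed downwards and the family defining $V_L$ is directed upwards. Expectation therefore commutes with both essential extrema, which gives \eqref{F1} and \eqref{F2}. Since $\inf_uF^\tau_v(u)=\inf_uJ(u,v)$, it follows that $V_0\le V_0^\tau$.

Partial minimization preserves convexity. By \eqref{F1}, part 2 and the stability of the state equation, $F_v^\tau$ is continuous in $L^2$. This proves part 4.
\end{proof}

In the regime-switching model, the follower can be eliminated by duality. Fix $r>0$ and put
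\[
R=(r+LT)e^{LT},\qquad \rho=L(1+T)e^{LT}.
\]
If $|x|\le r$, then $|X(s)|\le R$ for all controls. Define
\begin{align*}
K(s,i,y,q,a)&=\min_{|z|\le R,\ u\in\mathbb A_1}\big[f(s,z,i,u,a)-\langle q,z\rangle+\langle y,\beta(s,i,u,a)\rangle\big],\\
G(y,i)&=\max_{|z|\le R}\big[\langle y,z\rangle-g(z,i)\big].
\end{align*}
The function $K$ is continuous and $L$-Lipschitz in $y$, and $G$ is convex and $R$-Lipschitz in $y$. Take $u_2\in\UU_2$, a progressively measurable $q$ with $|q|\le L$, and a bounded terminal variable $\zeta$. Let $Y$ solve the linear BSDE
\begin{equation}\label{BSDE}
dY(s)=-\big[A(s,\alpha(s),u_2(s))^\top Y(s)+q(s)\big]ds+dM(s),\qquad Y(T)=\zeta,
\end{equation}
where $M$ is a martingale with $M(t)=0$. Set
\[
J_L(u_2,q,\zeta)=\langle Y(t),x\rangle+\E\Big[\int_t^TK(s,\alpha,Y,q,u_2)\,ds-G(\zeta,\alpha(T))\Big].
\]

\begin{theorem}\label{thm-dual}
Let (H4) hold and $|x|\le r$. In either filtration $\mathbb F^\alpha$ or $\mathbb G$, and for every $u_2$,
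\[
\inf_{u_1}J(t,x,i;u_1,u_2)=\sup_{q,\zeta}J_L(u_2,q,\zeta).
\]
The supremum may be restricted to $|\zeta|\le L$, and then $|Y|\le\rho$. Consequently $V\le U$.
\end{theorem}
\begin{proof}
For a progressively measurable process $z$ and a terminal variable $z_T$, both bounded by $R$, let
\[
\mathcal L=\E\Big[\int_t^T\big(f(s,z,\alpha,u_1,u_2)+\langle q,X-z\rangle\big)ds+g(z_T,\alpha(T))+\langle\zeta,X(T)-z_T\rangle\Big].
\]
Integration by parts gives
\[
\E\Big[\int_t^T\langle q,X\rangle ds+\langle\zeta,X(T)\rangle\Big]=\langle Y(t),x\rangle+\E\int_t^T\langle Y,\beta\rangle ds.
\]
Pointwise minimization then yields $\inf_{u_1,z,z_T}\mathcal L=J_L$. Taking $z=X$ and $z_T=X(T)$ shows that $J_L\le\inf_{u_1}J$.

Since $f$ and $g$ are $L$-Lipschitz, $\sup_{|q|,|\zeta|\le L}\mathcal L\ge J$. The functional $\mathcal L$ is continuous, convex in $(u_1,z,z_T)$ and affine in $(q,\zeta)$, on bounded closed convex subsets of $L^2$. The minimax theorem gives the reverse inequality.

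The bound on $Y$ follows from Gronwall's inequality. Finally, a solution of \eqref{BSDE} in $\mathbb F^\alpha$ is also a solution in $\mathbb G$, so $V\le U$.
\end{proof}

\section{The leader's problem}\label{sec-L}

\subsection{Time consistency}

Near a news time, the leader can draw lots among several continuations so that the follower learns the outcome too late to prepare for it. The next lemma makes this precise.

\begin{lemma}\label{lem-pure}
Let (H1)--(H2) hold and let $\tau$ be a news time. Suppose that $v_1,\dots,v_p\in\UU_2$ agree on $[0,\tau]$, and let $w_1,\dots,w_p\ge0$ sum to one. For every $\varepsilon>0$ there is $v\in\UU_2$, equal to them on $[0,\tau]$, such that
\[
F_v^\tau(u)\ge\sum_{j=1}^pw_jF^\tau_{v_j}(u)-\varepsilon\qquad\text{for all }u\in\UU_1.
\]
\end{lemma}
\begin{proof}
Let $\delta=T/N$, $t_k=k\delta$ and $t_k'=\min\{t_{k+2},T\}$. For $0\le k<N$, put $\Omega_k=\{t_k<\tau\le t_{k+1},\ \tau<T\}$. Define $\theta=t_k'$ on $\Omega_k$ and $\theta=T$ on $\{\tau=T\}$. Then $\theta$ is a stopping time, $\tau\le\theta\le\tau+2\delta$, and $t_k<\tau<t_k'$ on $\Omega_k$.

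\emph{Step 1: the lottery.} Fix $k$ with $\PP(\Omega_k)>0$ and let $\PP_k=\PP(\cdot\mid\Omega_k)$. Choose a real random variable $\chi$ that generates $\F_{t_k'}$ up to null sets. Under $\PP_k$, its regular conditional law given $\F_{t_k}$ a.s.\ has no atoms. Indeed, otherwise the leftmost atom of largest mass would define an $\F_{t_k}$-measurable variable $\chi'$ with $\PP(\Omega_k\cap\{\chi=\chi'\})>0$. That event would be quiet on $[t_k,t_k']$, which is excluded.

Evaluating the conditional distribution function at $\chi$ gives an $\F_{t_k'}$-measurable variable $\gamma_k$. Under $\PP_k$ it is uniform on $[0,1]$ and independent of $\F_{t_k}$. Put $\gamma=\sum_k\one_{\Omega_k}\gamma_k$, which is $\F_\theta$-measurable. Split $[0,1)$ into intervals $I_j$ of lengths $w_j$, and let $\Gamma_j^m$ be the event that the fractional part of $m\gamma$ lies in $I_j$. For every integrable $Z$,
\begin{equation}\label{RL}
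\E\big[(\one_{\Gamma_j^m}-w_j)\one_{\Omega_k}Z\mid\F_{t_k}\big]\to0\quad\text{in }L^1\text{ as }m\to\infty.
\end{equation}
To see this, work under $\PP_k$ and replace $Z$ by its conditional expectation given $\F_{t_k}$ and $\gamma$. By density it suffices to treat $Z=Z'\varphi(\gamma)$, with $Z'$ bounded and $\F_{t_k}$-measurable and $\varphi$ continuous. Then \eqref{RL} follows from independence and the Riemann--Lebesgue lemma for periodic functions.

\emph{Step 2: the control.} Let $v^m$ equal $v_1$ on $[0,\theta]$, and equal $v_j$ after $\theta$ on $\Gamma_j^m$. Write $Z_j(\xi)=V_F(\theta,\xi;v_j)$. For $u\in\UU_1$, let $X$ be the state under $(u,v_1)$ on $[0,\theta]$. By \eqref{F1},
\begin{equation}\label{pure1}
J(u,v^m)\ge\sum_jw_j\E\Big[\int_0^\theta f\,ds+Z_j(X(\theta))\Big]+e_m(u),
\end{equation}
where
\[
e_m(u)=\sum_{j,k}\E\big[(\one_{\Gamma_j^m}-w_j)\one_{\Omega_k}Z_j(X(\theta))\big].
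\]
The event $\{\tau=T\}$ contributes nothing to $e_m$, because all $Z_j$ equal $g$ there.

The $j$th expectation in \eqref{pure1} is $F^\theta_{\tilde v_j}(u)$, where $\tilde v_j$ is $v_j$ replaced by $v_1$ on $(\tau,\theta]$. By Lemma \ref{lem-basic},
\begin{equation}\label{pure2}
F^\theta_{\tilde v_j}(u)\ge F^\tau_{\tilde v_j}(u)\ge F^\tau_{v_j}(u)-C\sqrt\delta.
\end{equation}

\emph{Step 3: the error is uniform in $u$.} Take a Borel map $\pi$ with finite range $\{x_l\}$ such that $|\pi(z)-z|\le\delta$ for $|z|\le1/\delta$ and $\pi(z)=0$ otherwise. In $e_m(u)$, replace $X(\theta)$ by $\pi(X(t_k))$ on $\Omega_k$. By parts 1 and 2 of Lemma \ref{lem-basic}, the change tends to zero with $\delta$, uniformly in $u$ and $m$. Since $\pi(X(t_k))$ is $\F_{t_k}$-measurable, the resulting expression is bounded in absolute value by
\[
\sum_{j,k,l}\E\Big|\E\big[(\one_{\Gamma_j^m}-w_j)\one_{\Omega_k}Z_j(x_l)\mid\F_{t_k}\big]\Big|.
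\]
This finite sum does not depend on $u$, and it tends to zero by \eqref{RL}.

Choose $\delta$ small and then $m$ large. By \eqref{pure1} and \eqref{pure2}, $J(u,v^m)\ge\sum_jw_jF_{v_j}^\tau(u)-\varepsilon$ for all $u$. The right-hand side depends only on the restriction of $u$ to $[0,\tau]$. Minimizing over the continuation of $u$ completes the proof.
\end{proof}

\begin{theorem}\label{thm-dpp}
Let $\tau$ be a stopping time with values in $(0,T]$. The following are equivalent.
\begin{enumerate}
\item The DPP holds at $\tau$ for every Problem (ZS) satisfying (H1)--(H3).
\item The time $\tau$ is a news time.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tau$ be a news time. Fix $u_2$, and let $v$ range over the controls equal to $u_2$ on $[0,\tau]$. Take $c<\inf_u\sup_vF_v^\tau(u)$. The weakly open sets $\{F_v^\tau>c\}$ cover $\UU_1$. Hence there are $v_1,\dots,v_p$ with $\max_jF_{v_j}^\tau>c$ on $\UU_1$.

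By Lemma \ref{lem-basic}, the set
\[
\{z\in\R^p:\text{there is }u\in\UU_1\text{ with }z_j\ge F^\tau_{v_j}(u)\text{ for all }j\}
\]
is convex, and it does not meet $(-\infty,c)^p$. A separating hyperplane gives nonnegative weights of sum one with $\sum_jw_jF^\tau_{v_j}\ge c$ on $\UU_1$. Lemma \ref{lem-pure} then provides $v$ with $\inf_uJ(u,v)\ge c-\varepsilon$. Thus $V_0\ge\inf_u\sup_vF_v^\tau(u)$. Using \eqref{F2} and maximizing over $u_2$, we obtain $V_0\ge V_0^\tau$, and so equality holds.

Conversely, let $E\subset\{s<\tau<t\}$ be quiet on $[s,t]$. After shrinking $E$, we may assume that $s+\delta\le\tau\le t-\delta$ on $E$ for some $\delta>0$. Take $\mathbb A_1=\mathbb A_2=[-1,1]$ and the scalar game
\[
\dot X=\one_{(s,\tau]}u_1+\one_{(\tau,\tau+\delta]}u_2,\qquad X(0)=0,\qquad J=\E\big[\one_E|X(T)|\big].
\]
It satisfies (H1)--(H3). For any $u_2$, the variable $\int_\tau^{\tau+\delta}u_2$ agrees on $E$ with an $\F_s$-measurable variable $\xi$ such that $|\xi|\le\delta$. The response $u_1=-\delta^{-1}\xi\one_{(s,s+\delta]}$ gives $X(T)=0$ on $E$. Hence $V_0=0$.

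A leader who revises at $\tau$ can push the state away from zero at unit speed. Therefore $V_L(\tau,\cdot)\ge\delta\,\PP(E\mid\F_\tau)$, and $V_0^\tau\ge\delta\,\PP(E)>0$.
\end{proof}

\begin{corollary}
Let (H1)--(H3) hold. Suppose that $u_2^*$ attains $V_0$ and has a unique best response $u_1^*$, with state $X^*$. At every news time $\tau$,
\[
J(\tau,X^*(\tau);u_1^*,u_2^*)=V_F(\tau,X^*(\tau);u_2^*)=V_L(\tau,X^*(\tau))\quad\text{a.s.}
\]
Thus the equilibrium remains a Stackelberg equilibrium of the game restarted at $\tau$.
\end{corollary}
\begin{proof}
The first equality follows from \eqref{F1} and the optimality of $u_1^*$. Let $\bar F$ be the functional \eqref{F2} with $v=u_2^*$. It is weakly lower semicontinuous, so it has a minimizer $u$. By Theorem \ref{thm-dpp},
\[
V_0\le F^\tau_{u_2^*}(u)\le\bar F(u)\le V_0^\tau=V_0.
\]
The infimum defining $F^\tau_{u_2^*}(u)$ is attained, so uniqueness gives $u=u_1^*$ on $[0,\tau]$. Now $F^\tau_{u_2^*}(u)=\bar F(u)$ and $V_F\le V_L$ give the second equality.
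\end{proof}

\begin{remark}
Suppose that $\mathbb A_2$ is convex and $J$ is concave in $u_2$. Then $v=\sum_jw_jv_j$ can replace Lemma \ref{lem-pure}, and the DPP holds at every stopping time. This is why the filtration plays no role for convex-concave games.

On the other hand, (H3) cannot be dropped in any filtration. Take $T=2$, $\mathbb A_k=[-1,1]$, $X(0)=0$, $\dot X_1=\one_{[0,1]}u_1$, $\dot X_2=\one_{(1,2]}u_2$, $f=0$ and $g=x_1x_2+1-x_1^2$. The responses $u_1\equiv\pm1$ show that $V_0\le0$, whereas $V_0^\tau=1$ for $\tau=1$.
\end{remark}

\subsection{Problem reduction under regime switching}

Introduce the Hamiltonian
\[
H_i(t,x,y)=\max_{a\in\mathbb A_2}\min_{u\in\mathbb A_1}\big[\langle y,A(t,i,a)x+\beta(t,i,u,a)\rangle+f(t,x,i,u,a)\big].
\]
A viscosity solution of a system is understood componentwise, with the other components treated as given functions.

\begin{proposition}\label{prop-rec}
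Let (H4) hold.
\begin{enumerate}
\item The value $V$ is the unique continuous function of linear growth such that
\begin{equation}\label{rec}
\begin{aligned}
V(t,x,i)=\sup_{u_2}\inf_{u_1}\Big\{&\int_t^Te^{-\lambda_i(s-t)}\Big[f(s,X,i,u_1,u_2)+\sum_{k\ne i}\lambda_{ik}V(s,X(s),k)\Big]ds\\
&+e^{-\lambda_i(T-t)}g(X(T),i)\Big\}.
\end{aligned}
\end{equation}
Here both controls are deterministic, and $X$ solves \eqref{M-state} with $\alpha\equiv i$.
\item The value $U$ is the unique locally Lipschitz viscosity solution of the Isaacs system
\begin{equation}\label{Isaacs}
\partial_tU(t,x,i)+H_i(t,x,\nabla U(t,x,i))+\sum_k\lambda_{ik}U(t,x,k)=0,\qquad U(T,\cdot,i)=g(\cdot,i).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Regard controls as functionals of the noise shifted to start at time zero. The criterion is then continuous in $(t,x)$, uniformly in the controls, and $\rho$-Lipschitz in $x$. So $V$ and $U$ have the same properties.

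Let $\tau$ be deterministic or, in $\mathbb F^\alpha$, the first switching time truncated at $T$. By the strong Markov property, freezing the history up to $\tau$ turns a control into a control of the restarted game. The follower's infimum there can be taken over a fixed countable dense family, so it equals $V_F$. Hence $V_L(\tau,\xi)\le V(\tau,\xi,\alpha(\tau))$ for bounded $\xi$. For the reverse inequality, partition the range of $(\tau,\xi,\alpha(\tau))$ into small cells and use a nearly optimal control on each. The same argument applies to $U$ in $\mathbb G$.

By Proposition \ref{prop-news} and Theorem \ref{thm-dpp}, the DPP holds in $\mathbb F^\alpha$ at the first switch. Controls are deterministic until then, which gives \eqref{rec}. If $V'$ is another solution, then $e(t)=\sup_{x,i}|V-V'|/(1+|x|)$ satisfies $e(t)\le C\int_t^Te(s)\,ds$, so $e=0$.

In $\mathbb G$ the DPP holds at every time $t+h$. Together with the Lipschitz bound in $x$, this makes $U$ locally Lipschitz. Suppose that $\varphi\in C^1$ and that $U(\cdot,\cdot,i)-\varphi$ has a local maximum at $(t,x)$. The state moves by $O(h)$, and the chain moves to $k\neq i$ with probability $\lambda_{ik}h+o(h)$. The DPP therefore gives
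\[
0\le h\Big[\partial_t\varphi+\sum_k\lambda_{ik}U(t,x,k)\Big]+\sup_{u_2}\inf_{u_1}\E\int_t^{t+h}\big[\langle\nabla\varphi,Ax+\beta\rangle+f\big]ds+o(h),
\]
where all arguments except the controls are frozen at $(t,x,i)$. Pointwise optimization shows that the sup-inf equals $hH_i(t,x,\nabla\varphi)$. At a local minimum the inequality is reversed. So $U$ solves \eqref{Isaacs}.

For uniqueness, note that $H_i$ is Lipschitz in the gradient with a constant $C(1+|x|)$. Take $\delta=1/(2C)$ and any $a>0$. Lemma \ref{lem-cone} applies on $[T-\delta,T]$ with $c=C(2+2a)$, since that cone has radius at most $2a+1$. Let $e(t)$ be the largest difference between two solutions over all regimes and over the section of the cone at $t$. Treating the coupling as an error term gives $e(t)\le2\max_i\lambda_i\int_t^Te(s)\,ds$, so $e=0$. Let $a\to\infty$ and repeat on earlier time intervals.
\end{proof}

Equation \eqref{rec} is the recursion of piecewise open-loop play. Thus observing the state at the switching times is worth nothing to the leader. System \eqref{Isaacs} is the lower Isaacs system of \cite{FS,BHL}, and we call $U$ the \emph{feedback value}.

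\subsection{The coupled Hamilton--Jacobi equations}

The value $V$ need not solve \eqref{Isaacs}; see Example \ref{ex-one}. It is nevertheless determined by a first-order system in the dual variable. Put
\[
H_i^R(t,x,y)=\max_{a\in\mathbb A_2,\ |q|\le L}\big[\langle A(t,i,a)^\top y+q,x\rangle+K(t,i,y,q,a)\big].
\]
Exchanging the maximum in $q$ with the minimum in the definition of $K$ shows that $H_i^R=H_i$ for $|x|\le R$. For a continuous function $\Phi_k(t,y)$, write
\[
\Phi_k^*(t,x)=\max_{|y|\le\rho}\big[\langle x,y\rangle-\Phi_k(t,y)\big].
\]
Consider, on $[0,T]\times\R^n$,
\begin{equation}\label{HJ}
\left\{
\begin{aligned}
&\partial_t\Phi_i=H_i^R(t,\nabla\Phi_i,y)+\sum_{k\ne i}\lambda_{ik}\big[\Phi_k^*(t,\nabla\Phi_i)+\Phi_i-\langle y,\nabla\Phi_i\rangle\big],\\
&\Phi_i(T,y)=G(y,i),\qquad i\in\mathcal S.
\end{aligned}
\right.
\end{equation}

\begin{theorem}\label{thm-HJ}
Let (H4) hold and $r>0$. System \eqref{HJ} has a unique locally Lipschitz viscosity solution $\Phi$. It is Lipschitz in $y$ with constant $C_0=(R+LT)e^{LT}$, and
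\begin{equation}\label{Legendre}
V(t,x,i)=\Phi_i^*(t,x)\qquad\text{for }|x|\le r.
\end{equation}
\end{theorem}
\begin{proof}
Take $\mathbb F^\alpha$-predictable controls $(u_2,q,\eta_1,\dots,\eta_D)$ with $|q|\le L$ and $|\eta_k|\le\rho$. Consider the forward equation
\begin{equation}\label{forward}
dY(s)=-\big[A^\top Y(s)+q(s)\big]ds+\sum_k\big(\eta_k(s)-Y(s-)\big)d\widetilde N_k(s),\qquad Y(t)=y,
\end{equation}
and define
\[
\Phi_i(t,y)=\inf_{u_2,q,\eta}\E\Big[G(Y(T),\alpha(T))-\int_t^TK(s,\alpha,Y,q,u_2)\,ds\Big].
\]
Every solution of \eqref{forward} is bounded and solves \eqref{BSDE} with $\zeta=Y(T)$. Conversely, by martingale representation, every solution of \eqref{BSDE} with $|\zeta|\le L$ has the form \eqref{forward}. Here $\eta_k$ is the value of $Y$ after a jump into $k$, so it may be taken with $|\eta_k|\le\rho$. Theorem \ref{thm-dual} now gives \eqref{Legendre}.

Run the same controls from $y$ and $y'$. The difference of the states is at most $e^{(L+\lambda_i)(s-t)}|y-y'|$ before the first switch, and it vanishes afterwards. Its expectation is therefore at most $e^{LT}|y-y'|$, which gives the Lipschitz constant $C_0$. Continuity in $t$ follows by shifting the controls.

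The controls are deterministic until the first switch. Condition on that switch, and choose nearly optimal continuations on small cells as in Proposition \ref{prop-rec}. This yields
\[
\Phi_i(t,y)=\inf\Big\{\int_t^Te^{-\lambda_i(s-t)}\Big[\sum_{k\ne i}\lambda_{ik}\Phi_k(s,\eta_k)-K(s,i,Y,q,u_2)\Big]ds+e^{-\lambda_i(T-t)}G(Y(T),i)\Big\}.
\]
The infimum is over deterministic controls, and
\[
\dot Y=-A^\top Y-q-\sum_{k\ne i}\lambda_{ik}(\eta_k-Y).
\]
This is a deterministic control problem with compact controls and continuous data that are Lipschitz in the state. Its value is a locally Lipschitz viscosity solution of its Bellman equation \cite[Section III.3]{BC}, which is the $i$th equation of \eqref{HJ}.

Uniqueness is proved as for \eqref{Isaacs}. The right-hand side of \eqref{HJ} is Lipschitz in the gradient with a constant $C(1+|y|)$. Moreover, $|\Phi_k^*-\Psi_k^*|\le\max_{|y|\le\rho}|\Phi_k-\Psi_k|$ for any other solution $\Psi$. It therefore suffices to use cones with $a\ge\rho$.
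\end{proof}

\begin{remark}
Let $y$ attain the maximum in \eqref{Legendre}, and let $(u_2,q,\eta)$ be $\varepsilon$-optimal for $\Phi_i(t,y)$. By Theorem \ref{thm-dual}, $u_2$ is $\varepsilon$-optimal for the leader.

If we omit the truncation and insert $\Phi_i=\frac12\langle\mathcal P_iy,y\rangle$ with $\mathcal P_i>0$, the sum in \eqref{HJ} becomes $\frac12\langle\sum_k\lambda_{ik}\mathcal P_i\mathcal P_k^{-1}\mathcal P_iy,y\rangle$. This is the coupling found in \cite[Section 5]{WLXZ}. In Theorem \ref{thm-HJ} the functions $\Phi_i$ need not be convex.
\end{remark}

\section{The discussion on the gap to the feedback value}\label{sec-gap}

We now estimate $U-V$. The stronger estimate requires the following condition.

\medskip
\textbf{(H5)} The set $\mathbb A_2$ is a compact convex subset of a Euclidean space, and $A$ does not depend on $u_2$. Moreover, $\beta=\beta_1(s,i,u_1)+B_2(s,i)u_2$ with $|B_2|\le L$, and $f+\kappa|u_2|^2$ is concave in $u_2$ for some $\kappa>0$.
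\medskip

For quadratic costs, (H5) asks that the leader's control weight be uniformly negative definite. It does not make $J$ concave in $u_2$.

\begin{theorem}\label{thm-gap}
Let (H4) hold and $\Lambda>0$. For all $t\in[0,T]$, $|x|\le r$ and $i\in\mathcal S$,
\begin{equation}\label{gap1}
0\le U(t,x,i)-V(t,x,i)\le C\Lambda^{-1/2},
\end{equation}
where $C$ depends only on $L,T,r$. If (H5) also holds, then for all $x\in\R^n$,
\begin{equation}\label{gap2}
0\le U(t,x,i)-V(t,x,i)\le\frac{C}{\kappa\Lambda},
\end{equation}
where $C$ depends only on $L,T$.
\end{theorem}

The proof withholds the Brownian information until the next switch. Fix a triple $(u_2,q,\zeta)$ in $\mathbb G$ with $|\zeta|\le L$, and let $Y$ solve \eqref{BSDE}. Put $\tau_0=t$ and let $\tau_1<\tau_2<\cdots$ be the switching times. Let $\ell(s)$ be the last $\tau_j\le s$. Denote by $\mathcal H_s$ the augmented $\sigma$-field generated by $\alpha$ up to $s$ and $W$ up to $\ell(s)$. A hat denotes optional projection on this filtration, so that $\widehat Y(s)=\E[Y(s)\mid\mathcal H_s]$.

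\begin{lemma}\label{lem-proj}
We have $\E\int_t^T|Y-\widehat Y|^2ds\le C/\Lambda$, where $C$ depends only on $L,T$.
\end{lemma}
\begin{proof}
Since $Y(\ell(s))$ is $\mathcal H_s$-measurable, $\E|Y(s)-\widehat Y(s)|^2\le\E|Y(s)-Y(\ell(s))|^2$. The switches have $\mathbb G$-intensity at least $\Lambda$, so
\[
\Lambda\,\E\int_t^T|Y(s)-Y(\ell(s))|^2ds\le\E\sum_{j:\,\tau_{j+1}\le T}|Y(\tau_{j+1}-)-Y(\tau_j)|^2.
\]
The drift of $Y$ is bounded by $c=L(\rho+1)$, and $|M|\le2\rho+cT$. Apply Doob's inequality to $M$ on each interval $[\tau_j\wedge T,\tau_{j+1}\wedge T]$ and sum the orthogonal increments. The right-hand side is then at most $2c^2T^2+8\E|M(T)|^2$.
\end{proof}

\begin{lemma}\label{lem-ver}
Let $v$ and $q'$ be $\mathbb G$-progressively measurable, with $v\in\mathbb A_2$ and $|q'|\le L$. Put
\[
\Delta(s)=A(s,\alpha,v)^\top\widehat Y+q'-A(s,\alpha,u_2)^\top Y-q.
\]
Then, for $|x|\le r$,
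\[
J_L(u_2,q,\zeta)-V(t,x,i)\le\E\int_t^T\big[K(s,\alpha,Y,q,u_2)-K(s,\alpha,\widehat Y,q',v)+C_0|\widehat\Delta|\big]ds.
\]
\end{lemma}
\begin{proof}
Write $\psi=A(s,\alpha,u_2)^\top Y+q$. Then $\widehat Y+\int_t^\cdot\widehat\psi\,ds$ is an $\{\mathcal H_s\}$-martingale. This filtration is generated by the point process with times $\tau_j$ and marks $(\alpha(\tau_j),W(\cdot\wedge\tau_j))$. In regime $l$, its jumps into $k$ have total intensity $\lambda_{lk}$. By Jacod's theorem, $\widehat Y$ jumps only at switching times. Between them, in regime $l$,
\[
\frac{d\widehat Y}{ds}=-\widehat\psi-\sum_{k\ne l}\lambda_{lk}\int(\eta-\widehat Y)\,\nu_k(s,d\eta).
\]
Here $\nu_k(s,\cdot)$ is the predictable law of $\widehat Y$ after a jump into $k$. It is carried by $\{|\eta|\le\rho\}$.

The function $\Phi$ is locally Lipschitz, so \eqref{HJ} holds at almost every $(s,y)$. At such points, for all $a\in\mathbb A_2$, $|p|\le L$ and $|\eta_k|\le\rho$,
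\begin{equation}\label{sub}
\begin{aligned}
&\partial_s\Phi_l+\sum_{k\ne l}\lambda_{lk}\big[\Phi_k(s,\eta_k)-\Phi_l-\langle\nabla\Phi_l,\eta_k-y\rangle\big]\\
&\qquad\ge\langle\nabla\Phi_l,A(s,l,a)^\top y+p\rangle+K(s,l,y,p,a).
\end{aligned}
\end{equation}
This inequality is linear in $\Phi$ and has continuous coefficients. Mollify $\Phi$ in $(s,y)$ at scale $\delta$, using only later times. The result $\Phi^\delta$ has $|\nabla\Phi^\delta|\le C_0$. It satisfies \eqref{sub} everywhere on $[t,T-\delta]\times\{|y|\le\rho\}$, up to a uniform error that tends to zero with $\delta$.

Apply the change of variables formula to $\Phi^\delta_{\alpha(s)}(s,\widehat Y(s))$. Its drift is the left-hand side of \eqref{sub} for $\Phi^\delta$, integrated against the $\nu_k$, minus $\langle\nabla\Phi^\delta,\widehat\psi\rangle$. Use \eqref{sub} with $(a,p)=(v(s),q'(s))$, and note that the gradient is $\mathcal H_s$-measurable. Taking expectations and letting $\delta\to0$ gives
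\[
\E\, G(\widehat Y(T),\alpha(T))-\Phi_i(t,Y(t))\ge\E\int_t^T\big[K(s,\alpha,\widehat Y,q',v)-C_0|\widehat\Delta|\big]ds.
\]
By Jensen's inequality, $\E\, G(\widehat Y(T),\alpha(T))\le\E\, G(\zeta,\alpha(T))$. By \eqref{Legendre}, $V(t,x,i)\ge\langle Y(t),x\rangle-\Phi_i(t,Y(t))$. These three inequalities prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-gap}]
By Theorem \ref{thm-dual}, $V\le U$, and $U$ is the supremum of $J_L$ over the triples considered above.

Take $(v,q')=(u_2,q)$ in Lemma \ref{lem-ver}. Then $|\Delta|\le L|Y-\widehat Y|$, and hence
\[
J_L-V\le L(1+C_0)\,\E\int_t^T|Y-\widehat Y|\,ds.
\]
Lemma \ref{lem-proj} and the Cauchy--Schwarz inequality give \eqref{gap1}.

Under (H5), take $(v,q')=(\widehat u_2,\widehat q)$, so that $\widehat\Delta=0$. We have
\begin{align*}
K(s,i,y,q,a)-\frac{L^2}{4\kappa}|y|^2={}&\Big[\langle y,B_2a\rangle-\kappa|a|^2-\frac{L^2}{4\kappa}|y|^2\Big]\\
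&+\min_{|z|\le R,\ u\in\mathbb A_1}\big[f+\kappa|a|^2-\langle q,z\rangle+\langle y,\beta_1\rangle\big].
\end{align*}
The first term is a nonpositive quadratic form, and the second is a minimum of concave functions of $(y,q,a)$. So the sum is jointly concave. Conditional Jensen's inequality now yields
\[
J_L-V\le\frac{L^2}{4\kappa}\,\E\int_t^T\big(|Y|^2-|\widehat Y|^2\big)ds=\frac{L^2}{4\kappa}\,\E\int_t^T|Y-\widehat Y|^2ds.
\]
Lemma \ref{lem-proj} gives \eqref{gap2}, with a constant that does not involve $r$.
\end{proof}

\section{Examples}\label{sec-ex}

The first example shows that \eqref{gap2} has the exact order for a single scalar game with an irreducible two-state chain. In particular, the gap need not close however fast the chain switches.

\begin{example}\label{ex-one}
Let $T=1$, $\lambda_{12}=\mu>2$ and $\lambda_{21}=\Lambda=\mu/1000$. Take $\mathbb A_1=[-1,1]$, $\mathbb A_2=[-4,4]$ and
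\[
\dot X=\one_{\{\alpha=1\}}(u_1+u_2),\qquad J=\E\Big[|X(1)|\one_{\{\alpha(1)=1\}}-\frac18\int_t^1u_2^2\,ds\Big].
\]
Then (H4) and (H5) hold. We claim that $U(0,0,1)-V(0,0,1)\ge c/\Lambda$ for an absolute constant $c>0$.

Put $t_1=1-2/\mu$ and $t_2=1-(\log2)/\mu$. A jump from $2$ to $1$ occurs in $[t_1,1]$ with probability at most $0.002$.

Start Problem (M-ZS) at $(t_1,0,1)$, so that $|X(1)|\le10/\mu$. Until the first switch, the leader's control is a deterministic function $a$. A constant response cancels as much of $\int a$ as possible and gives
\[
J\le e^{-2}\Big(\int_{t_1}^1|a|\,ds-\frac2\mu\Big)^+-\frac18\int_{t_1}^1e^{-\mu(s-t_1)}a^2\,ds+\frac{0.02}\mu.
\]
Now $e^{-2}|a|-\frac18e^{-\mu(s-t_1)}a^2\le2e^{-4}e^{\mu(s-t_1)}$, whose integral is less than $2e^{-2}/\mu$. Hence $V(t_1,0,1)\le0.02/\mu$.

From $(t_2,x,1)$, let the leader push in the direction of $x$ (either direction if $x=0$) at speed $4e^{-\mu(1-s)}$ until the first switch, and then stop. With probability $1/2$ there is no switch, and then $|X(1)|\ge(2-\log2)/\mu$. The expected control cost is $1/(2\mu)$. So $U(t_2,x,1)\ge(1-\log2)/(2\mu)$ for every $x$. Since $U\ge0$, the DPP at $t_2$ gives
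\[
U(t_1,0,1)\ge e^{-\mu(t_2-t_1)}\frac{1-\log2}{2\mu}=\frac{e^{-2}(1-\log2)}\mu>\frac{0.04}\mu.
\]

It remains to go back to time zero. The function $V(t_1,\cdot,k)$ is Lipschitz with constant $\PP(\alpha(1)=1\mid\alpha(t_1)=k)\le e^{-2}+0.002<1/2$. Before $t_1$, the follower can ensure that $|\dot X|\le(|u_2|-1)^+$, and $\frac12(|u_2|-1)^+\le\frac18u_2^2$. The inequality $V_0\le V_0^{t_1}$ therefore gives
\[
V(0,0,1)\le\E\, V(t_1,0,\alpha(t_1)).
\]
The function $U(t_1,\cdot,k)$ is even and convex. The DPP with $u_2=0$ therefore gives
\[
U(0,0,1)\ge\E\, U(t_1,0,\alpha(t_1)).
\]
Finally, $U\ge V$ in regime $2$, and $\PP(\alpha(t_1)=1)\ge1/1001$. Thus
\[
U(0,0,1)-V(0,0,1)\ge\frac{0.02}{1001\mu},
\]
which proves the claim.
\end{example}

The next example shows that no bound of order $o(\Lambda^{-1/2})$, with a constant depending only on $L,T,r$, can replace \eqref{gap1}.

\begin{example}\label{ex-half}
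Let $T=1$ and $\lambda_{12}=\lambda_{21}=\Lambda\ge1$. Set
\[
m=\lceil16\pi\sqrt\Lambda\rceil,\qquad\varepsilon=\frac1{2\pi m},\qquad h(s,y)=\varepsilon\sin(\pi m^2s)\cos(y/\varepsilon).
\]
Take $\mathbb A_1=\mathbb A_2=[-1,1]$ and
\[
\dot X=u_1,\qquad X(0)=0,\qquad J=\E\Big[|X(1)|+\int_0^1\big(h(s,u_2)-u_1u_2\big)ds\Big].
\]
Assumption (H4) holds with $L=1$, and $|f|\le2$. Write $|X(1)|=\max_{|\zeta|\le1}\zeta X(1)$ and apply the minimax theorem. In either filtration,
\[
\inf_{u_1}J=\sup_Y\E\int_0^1\big[h(s,u_2)-|Y-u_2|\big]ds,
\]
where $Y$ ranges over the martingales with values in $[-1,1]$. Since $h(s,\cdot)$ is $1$-Lipschitz, the Stackelberg value equals $\sup_Y\E\int_0^1h(s,Y(s))\,ds$.

In $\mathbb F^\alpha$ we have $dY=\gamma\,d\widetilde N$, where $\widetilde N$ is a compensated Poisson process of rate $\Lambda$ and $\Lambda\E\int_0^1\gamma^2ds\le1$. The expected total variation of $Y$ is thus at most $2\Lambda\E\int_0^1|\gamma|\,ds\le2\sqrt\Lambda$. Integration by parts gives
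\[
V(0,0,i)\le\frac{2\varepsilon+2\sqrt\Lambda}{\pi m^2}\le\frac1{4\pi^2m}.
\]

In $\mathbb G$, take a symmetric random walk from $0$ with steps $\pm\pi\varepsilon$ at the times $k/m^2$, $1\le k<m^2$, stopped at $\pm1$. Generate its signs from Brownian increments over intervals of length $\delta$ just before these times. Outside those intervals, the walk agrees with the martingale closed by its final value. By Kolmogorov's inequality, it reaches $\pm1$ with probability at most $m^2\pi^2\varepsilon^2=1/4$. Until then, $h$ evaluated along the walk equals $\varepsilon|\sin(\pi m^2s)|$. Letting $\delta\to0$, we get
\[
U(0,0,i)\ge\frac{2\varepsilon}\pi\Big(\frac34-\frac14\Big)=\frac1{2\pi^2m}.
\]
Hence $U(0,0,i)-V(0,0,i)\ge1/(4\pi^2m)\ge c\Lambda^{-1/2}$.
\end{example}

In optimal control, a rapidly switching system is commonly replaced by its deterministic average; see Sethi and Zhang \cite{SZ}. The last example shows that this is not legitimate for open-loop Stackelberg games.

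\begin{example}
Let $T=2$, $\mathbb A_1=\mathbb A_2=[-1,1]$ and
\[
\dot X=2(1-s)^+u_1+2(s-1)^+u_2,\qquad X(0)=0,\qquad J=\E|X(2)|.
\]
The data do not depend on the regime, so the averaged game is the same game with deterministic controls. Its Stackelberg value is $0$, because the follower cancels the announced displacement in advance.

On the other hand, $U(1,x,i)=|x|+1$, so the DPP gives $U(0,0,i)=1$. By Theorem \ref{thm-gap}, $V(0,0,i)\to1$ as $\Lambda\to\infty$. The limit is the feedback value of the averaged game, not its Stackelberg value.
\end{example}

\end{document}
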